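# Discovering noisy recurring activity in temporal networks in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract** A mode of a temporal network is a graph that reappears, up to errors, when the interactions are aggregated over suitable time windows. We study the problem of finding one such mode. The task is to choose $q$ disjoint windows, each short enough and containing enough distinct edges, so that their graphs have the least total symmetric difference to a summary graph. A network with $\ell$ interactions can have $\Theta(\ell^2)$ different aggregated graphs. We show that they need not be enumerated, whatever the amount of noise. For fixed $q\ge2$, $c>1$ and $\eta>0$, we give a randomized algorithm with expected running time $O(\ell^{\,2-\frac{c-1}{qc-1}+\eta})$. Its approximation ratio is $c$ if the summary must be one of the $q$ graphs, and $(2-2/q)c$ if the summary is unrestricted. In the unrestricted case this gives, in truly subquadratic time, ratio $1+\epsilon$ for two windows and ratio 2 for every fixed number of windows. As $c$ grows, the exponent tends to $2-1/q$. Under the combinatorial clique hypothesis, no combinatorial algorithm with a finite ratio has a smaller exponent.

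**Keywords** Temporal networks · Recurring activity · Approximate common intervals · Approximation algorithms · Fine-grained complexity

## 1 Introduction

A team that repeats a play rarely makes the same passes in the same order or at the same pace. What repeats, roughly, is the set of pairs who interact. To see such a pattern in a stream of interactions, we must aggregate the stream over the right windows, and these are not known in advance.

Kostakis et al. (2017) made this idea precise. They map a window to the set of edges that occur in it, and charge it the symmetric difference between this set and a summary graph. Their problem, TEMP-NET-SUMM, is to cover the timeline with $k$ windows that share $h$ summaries. Their factor-2 algorithm tries every window as a summary, so it has quadratically many candidates even for one mode.

In this paper we study the basic question underneath their model: *does some substantial activity occur $q$ times, and where?* We keep their penalty and their bound on window length, but look for a single mode and do not require its windows to cover the timeline. Thus we do not solve TEMP-NET-SUMM itself. We ask whether a noisy mode can be found in less time than it takes to list the windows, and show that it can.

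Our contributions, all for a fixed number $q$ of windows, are as follows.

- We give a randomized algorithm with expected time $O(\ell^{\,2-\frac{c-1}{qc-1}+\eta})$, for fixed $c>1$ and $\eta>0$. It has ratio $c$ when one of the windows serves as the summary, and ratio $(2-2/q)c$ for the original penalty (Theorem 1). Nothing is assumed about the network or the noise.
- We show that, once a time point inside each window is known, the first of these penalties can be approximated within any fixed $1+\epsilon$ in time $O(\ell^{1+\eta})$, deterministically. This is the main technical step, as $2q$ interacting endpoints remain to be chosen.
- We reduce $(2q-1)$-clique detection to the problem. Under the combinatorial clique hypothesis, $2-1/q$ is therefore exactly the infimum of the exponents of combinatorial constant-factor approximations.

Sect. 2 defines the problem and states the lower bound, and Sect. 3 reviews earlier work. Sect. 4 presents the algorithm, apart from the search for large windows, which is the subject of Sect. 5. We conclude in Sect. 6.

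## 2 Preliminaries and problem definition

### 2.1 Notation

A *temporal network* $H$ is a sequence of $\ell$ *interactions*, that is, edges with integer time stamps, sorted by time. Edges may repeat and may share a time stamp.

A *window* $[a,b]$ has *length* $b-a+1$. Its *projection* $\pi[a,b]$ is the set of edges occurring in it, and its *size* is $|\pi[a,b]|$. It suffices to consider windows that start and end at occupied time stamps. For edge sets we write $d(X,Y)=|X\setminus Y|+|Y\setminus X|$. The distance between windows is the distance between their projections.

For edge sets $W_1,\dots,W_q$ we define the *centroid penalty* and the *medoid penalty*,

$$p=\min_C\sum_{u=1}^q d(W_u,C),\qquad \hat p=\min_{1\le v\le q}\sum_{u=1}^q d(W_u,W_v),$$

where $C$ ranges over all edge sets. The first is the cost of one mode in Kostakis et al. (2017). In the second, we call the minimizing $W_v$ the *reference*.

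Throughout, $q,c,\epsilon,\eta$ are constants, and $\tilde O$ hides polylogarithmic factors. *With high probability* means with probability at least $1-\ell^{-\gamma}$, for any desired constant $\gamma$.

### 2.2 Problem definition

**Problem 1** (RECURRING-MODE) Given $H$, integers $\sigma,R\ge1$ and time ranges $T_1,\dots,T_q$, find disjoint windows $I_1,\dots,I_q$, in time order, such that each $I_u$ lies in $T_u$, has size at least $\sigma$ and has length at most $R$. Minimize the penalty of their projections.

A tuple satisfying the constraints is *feasible*, and its windows are *sessions*. The bound $\sigma$ excludes trivial modes, such as one repeated edge. By default each $T_u$ is the whole timeline. Other choices let us ask for one session from each of $q$ games.

### 2.3 Insights into the problem

The two penalties are related by the standard argument that also underlies the factor-2 algorithm of Kostakis et al. (2017).

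**Proposition 1** $p\le\hat p\le(2-2/q)\,p$.

*Proof* The first inequality is immediate. Let $C$ attain $p$, and let $W_v$ be nearest to $C$, so that $d(W_v,C)\le p/q$. By the triangle inequality, $\sum_{u\ne v}d(W_u,W_v)\le p+(q-2)\,d(W_v,C)$. □

Any algorithm with a finite ratio must recognize instances of penalty zero. This is already as hard as finding cliques.

**Proposition 2** *Given a graph $G$ with $N$ vertices, we can construct in time $\tilde O(N^q)$ an instance of Problem 1 with $\ell=O(N^q\log N)$ that has a feasible tuple of penalty zero if and only if $G$ has a $(2q-1)$-clique. The instance does not restrict lengths or ranges.*

*Proof* See the Appendix. □

Hence a finite ratio in time $O(\ell^{2-1/q-\gamma})$, with $\gamma>0$, would detect $(2q-1)$-cliques in time $O(N^{2q-1-\gamma'})$ for some $\gamma'>0$. The *combinatorial clique hypothesis* states that no combinatorial algorithm, even a randomized one, achieves such a saving (see Abboud et al. 2018).

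As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. The restriction matters, since those methods do find cliques faster. For triangles, recent combinatorial algorithms still save only a subpolynomial factor (Cui et al. 2026). All our algorithms are combinatorial.

## 3 Related work

*Segmentation with recurrence* Gionis and Mannila (2003) introduced segmentations in which $k$ segments share $h$ sources, and Kostakis et al. (2017) carried the idea over to temporal networks. The quasi-linear approximation in the latter paper takes the summaries as input. Our concern is the cost of discovering a summary.

*Common intervals* If every time stamp carries one edge, a network is a string and a projection is the character set of a substring. Sets shared by several strings are called common intervals, and they model gene clusters. For two permutations they can be listed in time linear in the input and output (Uno and Yagiura 2000). For strings, Didier et al. (2007) give a quadratic algorithm. The algorithms of Belazzougui et al. (2013) and Rusu (2013) adapt to the input, but are not subquadratic in the worst case.

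*Approximate common intervals* Errors were studied by Amir et al. (2007). Closest to our problem are the median gene clusters of Böcker et al. (2009), which use the centroid penalty, and the reference-based clusters of Jahn (2011). These methods list all clusters within an error threshold and take at least quadratic time in the worst case. We seek only one near-optimal tuple, but we know of no earlier truly subquadratic algorithm for this task in the presence of errors.

*Techniques* Sect. 4.2 uses the bit sampling of Indyk and Motwani (1998), with a distance test in the style of Kushilevitz et al. (2000). Kociumaka et al. (2019) apply such tools to substrings compared position by position. The new ingredient in our use of them is Proposition 3.

Anchoring long matches at a few positions is common in string algorithms (see Charalampopoulos et al. 2021). Sect. 5 alternates between subdividing and simplifying an instance, an idea taken from Chan (2013). The subdivision is a cutting in the sense of computational geometry (Chazelle 1993), with an additional property that handles noise.

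## 4 Algorithms

We work with the medoid penalty and a guessed integer bound $\delta\ge0$. A *$c$-test* for a class of tuples either fails or returns a feasible tuple with $\hat p\le c\delta$. It must not fail if the class contains a feasible tuple with $\hat p\le\delta$. We give one test for small sessions and another for large ones.

### 4.1 Few pairs of windows are close

A window $[a,b]$ is *tight* if some edge at time $a$ does not occur in $(a,b]$. Moving $b$ to the left preserves tightness.

Fix an integer $g\ge1$. A *candidate* is a tight window $[a,b]$ such that, for some integer $j\ge0$, $b$ is the first time at which $|\pi[a,b]|\ge\sigma+jg$. We use two properties of candidates.

- **(C1)** Every window of size at least $\sigma$ contains a candidate that lacks at most $g-1$ of its edges. To find it, move the start to the right until the window is tight, which keeps the projection. Then use the largest $j$ for which $\sigma+jg$ does not exceed the size.
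- **(C2)** Candidates with the same start have distinct values of $\lfloor(\text{size}-\sigma)/g\rfloor$.

There can be $\Theta(\ell^4)$ pairs of candidates, but few of them are close.

**Proposition 3** *Let $D\ge1$ and $\kappa=D/g+1$. The number of pairs of candidates at distance at most $D$ is $O(\ell^2\kappa^2\log\ell)$.*

*Proof* Let $\mu(a)$ be the largest size of a tight window starting at $a$. Call a candidate starting at $a$ *late* if its size is at least $\mu(a)-2D$, and *early* otherwise. By (C2) there are $O(\ell\kappa)$ late candidates, and they form $O(\ell^2\kappa^2)$ pairs.

Now fix an edge set $W$. For every start that has one, choose an early candidate within distance $D$ of $W$. We claim that no time $\tau$ lies in more than $2D+1$ chosen windows.

Let $[a_i,b_i]$, with $a_1<\dots<a_k$, be the chosen windows containing $\tau$, and let $X_i$ be their projections. Their pairwise distances are at most $2D$. For $i<k$, the window $[a_i,\max(b_i,b_k)]$ has projection $X_i\cup X_k$. Its size is at most $|X_i|+2D<\mu(a_i)$, so it is tight. Hence some edge $e_i$ at time $a_i$ does not occur in $(a_i,b_k]$. The edges $e_1,\dots,e_{k-1}$ are distinct and lie in $X_1\setminus X_k$. Thus $k-1\le2D$, which proves the claim.

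Every chosen window contains at least $|W|-D$ interactions. If $|W|\ge2D$, the claim bounds the number of chosen windows by $(2D+1)\ell/(|W|-D)$. In any case there are at most $\ell$. Using (C2), the number of early candidates within distance $D$ of $W$ is therefore

$$O\!\left(\frac{\kappa\,\ell D}{|W|+D}\right).$$

Finally, sum this bound over all candidates $W$. By (C2), those with a given start have sizes at least $0,g,2g,\dots$, respectively. There are at most $\ell$ starts, and $\sum_{j=0}^{\ell}D/(jg+D)=O(\kappa\log\ell)$. □

### 4.2 A test for small sessions

**Proposition 4** *Fix $1<c_1<c$, and let $1\le s\le\ell$. There is a randomized $c$-test for the tuples whose sessions have size at most $s+2\delta$. It is correct with high probability and takes expected time $\tilde O\big(\ell s\,(\ell/s)^{1/c_1}\big)$.*

*Proof* Choose constants $c_2>c_1$ and $\gamma>0$ with $c_2(1+3q\gamma)\le c$, and set $g=1+\lfloor\gamma\delta\rfloor$. Keep the candidates of size at most $s+2\delta$ and length at most $R$. By (C2) there are $O(\ell s)$ of them.

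To generate them, sweep $a$ from right to left. Keep the first occurrence of each edge at or after $a$ in a balanced tree ordered by time. Every $\pi[a,b]$ is a prefix of this order, so each candidate is found by a rank query. Tightness is read from the next occurrences of the edges at time $a$.

The same sweep groups the candidates by their intersection with any given edge set $S$. Give the edges of $S$ random labels of $O(\log\ell)$ bits, give the others the label zero, and compute the exclusive-or of each prefix. This takes time $\tilde O(\ell s)$ and is correct with high probability.

*Reduction to queries.* Take a feasible tuple of the class with $\hat p\le\delta$, and shrink its sessions to candidates by (C1). It stays feasible. Round each distance to the reference up to a multiple of $g$. The resulting radii sum to at most $\delta'=\delta+3q(g-1)\le(1+3q\gamma)\delta$.

We try all $O(1)$ vectors of such radii with sum at most $\delta'$, all $q$ positions of the reference in time order, and every candidate $W$ as the reference. For each choice we select the sessions from left to right with the following query.

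> Given $W$, a radius $r$ and a time $\tau$, return nothing, or a candidate that starts after $\tau$ and is within distance $c_2r$ of $W$. If a candidate $I$ starts after $\tau$ and is within distance $r$ of $W$, the answer must exist and end no later than $I$.

For position $u$, we let $\tau$ be the later of the end of the previous session and the last time before $T_u$. We check that the answer lies in $T_u$. At the position of the reference, we check that $W$ starts after $\tau$ and lies in $T_u$.

For the correct choice, induction shows that each selected session ends no later than its counterpart in the shrunken tuple, so the selection succeeds. Every successful selection is feasible and has $\hat p\le c_2\delta'\le c\delta$. Each candidate is the reference in $O(1)$ queries.

*Answering the queries.* There are $O(1)$ radii, and we treat each separately. For $r=0$ we group the candidates by projection and take the eligible one that ends first. Let $r\ge g$. An *$L$-sample* contains each edge independently with probability $1-L^{-1/r}$. Two sets at distance $x$ agree on it with probability $L^{-x/r}$.

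First draw $O(\log\ell)$ independent 2-samples. *Accept* a pair if it agrees on at least a fraction $(2^{-c_1}+2^{-c_2})/2$ of them. By Hoeffding's inequality and a union bound, with high probability all pairs within distance $c_1r$ are accepted, and no pair beyond distance $c_2r$ is.

Next let $L=\max\{2,(\ell/s)^{1/c_1}\}$. Draw $O(L\log\ell)$ independent $L$-samples, and group the candidates by each. With high probability every pair within distance $r$ shares a group for some sample.

To answer a query, scan the group of $W$ for each sample. Visit the candidates that start after $\tau$, in order of their ends, and stop at the first accepted one. With a range-minimum structure and a heap, this takes $\tilde O(1)$ time per visit. Return the accepted candidate that ends first over all samples. The events above concern all pairs at once, so all answers are correct with high probability.

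*Running time.* Each scan visits at most one accepted candidate. The other visits are to candidates farther than $c_1r$ from $W$. Let $D=\lceil4r\log_2\ell\rceil$. Since $r=O(g)$, Proposition 3 shows that $\tilde O(\ell^2)$ pairs have distance at most $D$. So the expected number of pairs that are farther apart than $c_1r$ and agree on one $L$-sample is at most

$$\tilde O(\ell^2)\,L^{-c_1}+\ell^4\,2^{-D/r}=\tilde O(\ell s).$$

Summing over the samples gives the bound. The failure events contribute negligibly to the expectation, since the running time is always polynomial. □

### 4.3 The combined algorithm

The test for large sessions is proved in Sect. 5.

**Proposition 5** *Fix $\epsilon,\eta>0$, and let $s\le\ell$ and $s'\ge s$ be positive integers. There is a deterministic $(1+\epsilon)$-test for the tuples whose sessions have sizes in $[s,s']$. It takes time $\tilde O\big(\ell+(\ell/s)^q\,(s')^{1+\eta}\big)$.*

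Balancing the two tests gives our main result.

**Theorem 1** *Fix an integer $q\ge2$ and reals $c>1$, $\eta>0$. There is a randomized algorithm for Problem 1 with expected running time*

$$O\big(\ell^{\,2-\frac{c-1}{qc-1}+\eta}\big).$$

*If a feasible tuple exists, then with high probability the algorithm returns one that is a $c$-approximation for $\hat p$ and a $(2-2/q)c$-approximation for $p$.*

*Proof* Let $s_0=\lceil\ell^{\,1-c/(qc-1)}\rceil$, and fix $\delta$. In a tuple with $\hat p\le\delta$, any two sizes differ by at most $\delta$.

If the smallest size is below $\max(s_0,\delta)$, all sizes are at most $s_0+2\delta$. We cover this case by Proposition 4, with $1/c_1\le1/c+\eta/2$. Otherwise all sizes lie in $[s,3s]$ for some $s=2^i\max(s_0,\delta)\le\ell$, with $i\ge0$. We cover each such $s$ by Proposition 5, with $\epsilon=c-1$ and with $\eta/2$ in place of $\eta$.

Together these form a $c$-test for all tuples. Up to a factor $\tilde O(\ell^{\eta/2})$, its expected time is

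$$\ell s_0(\ell/s_0)^{1/c}+(\ell/s_0)^qs_0=O\big(\ell^{\,2-\frac{c-1}{qc-1}}\big).$$

If the test fails at $\delta=q\ell$, no tuple is feasible. Otherwise binary search finds a $\delta$ at which it succeeds, such that either $\delta=0$ or it failed at $\delta-1$. The optimal medoid penalty is then at least $\delta$, so the returned tuple is a $c$-approximation for $\hat p$. The claim for $p$ follows from Proposition 1. □

Taking $c=1+\epsilon$ and $c=q/(q-1)$, respectively, gives the following.

**Corollary 1** *For the centroid penalty and fixed $\epsilon,\eta>0$, we can find with high probability*

1. *a $(1+\epsilon)$-approximation for $q=2$, in expected time $O(\ell^{\,2-\epsilon/(1+2\epsilon)+\eta})$;*
2. *a 2-approximation for any fixed $q$, in expected time $O(\ell^{\,2-1/(q^2-q+1)+\eta})$.*

## 5 Speeding up the search for large sessions

A large session must contain one of a few marked time points. Once such a point is known for each session, it remains to decide how far each session extends to the left and to the right.

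### 5.1 Definition of auxiliary problem

Let $A$ be a set of $m$ edges. For $u=1,\dots,q$, let $\alpha_u,\beta_u:A\to\{1,\dots,m\}$ be bijections, called *ranks*. We have variables $x_u,y_u\in\{0,\dots,m\}$, which define the sets

$$W_u=W_u(x_u,y_u)=\{e\in A:\ x_u\ge\alpha_u(e)\ \text{ or }\ y_u\ge\beta_u(e)\}.$$

An *atom* is a statement $z\ge i$, where $z$ is a variable. The *atoms of $e$* are the $2q$ atoms in which its ranks appear. A *clause* is a disjunction of at most two atoms or negated atoms, and a *formula* is a conjunction of clauses. A *model* is an assignment of the variables that satisfies the formula.

**Problem 2** We are given $A$, the ranks, a formula $\Phi$ with $O(m)$ clauses and an integer $\delta\ge0$. The *cost* of a model is $\sum_{u\ge2}d(W_1,W_u)$. Return a model of cost at most $(1+\epsilon)\delta$, or correctly report that none has cost at most $\delta$.

We need two facts about formulas. The first is that they express monotone constraints on two variables.

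**Lemma 1** *If $F(z,z')$ is monotone in each argument, in either direction, then $F\le v$ is equivalent to $O(m)$ clauses. They can be found by evaluating $F$ along a path of $O(m)$ unit steps.*

*Proof* By reversing directions we may assume that $F$ is nondecreasing in both arguments. Let $f(i)$ be the largest $j$ with $F(i,j)\le v$, or $-1$ if there is none. The clauses are $z\ge i\Rightarrow z'\le f(i)$. As $f$ is nonincreasing, one monotone walk computes it. □

The second is that a formula can be compressed to the atoms of a few edges. The proof uses the implication graph of Aspvall et al. (1979), which also finds a model in linear time if there is one.

**Lemma 2** *Let $\Psi$ be a satisfiable formula with $O(m)$ clauses, and let $A'\subseteq A$. In time $O(m)$ we can compute a formula $\Psi'$ with $O(|A'|)$ clauses on the atoms of $A'$, such that $\Psi$ and $\Psi'$ permit the same truth assignments to these atoms.*

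*Proof* Regard atoms as Boolean variables, and include the order clauses $z\ge i+1\Rightarrow z\ge i$. In the implication graph, the literals are then covered by $4q$ directed paths. Call a literal *terminal* if its atom belongs to an edge of $A'$.

For each literal and each path, compute the first reachable terminal literal on that path, if any. This takes linear time, by contracting strong components and processing them in reverse topological order. Let $\Psi'$ consist of the resulting implications from terminal literals, together with the order clauses between consecutive terminal atoms. All these clauses follow from $\Psi$.

Conversely, let $S$ be the set of true terminal literals in a model of $\Psi'$, and let $\bar S$ be the set of literals reachable from $S$. Every terminal literal of $\bar S$ lies in $S$. Suppose that $\varphi\in S$ reaches a literal and $\psi\in S$ reaches its negation. By contraposition, $\varphi$ reaches $\neg\psi$, so $\neg\psi\in S$, which is impossible.

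We may therefore make all of $\bar S$ true, and set the remaining atoms as in some model of $\Psi$. If $\bar S$ falsifies one literal of a clause, it contains the other. Every other clause has a literal in $\bar S$ or is untouched. So we obtain a model of $\Psi$ that extends $S$. □

After renumbering the ranks within $A'$, the formula $\Psi'$ describes an instance on $A'$ whose sets are $W_u\cap A'$.

### 5.2 Subdividing the choices for the reference

Whether an edge lies in exactly one of $W_1$ and $W_u$ depends on four variables, while Lemma 1 handles only two. We will split the grid of pairs $(x_1,y_1)$ into rectangles, so that an edge needs more than two variables in only $O(1)$ rectangles on average.

For a rectangle $Q=[x^-,x^+]\times[y^-,y^+]$, write

$$Z^-(Q)=W_1(x^-,y^-),\qquad Z^+(Q)=W_1(x^+,y^+).$$

The edges of $Z^+(Q)\setminus Z^-(Q)$ are *undecided* in $Q$. For every other edge, membership in $W_1$ is constant on $Q$. A set $Y\subseteq A$ is *near* $Q$ if

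$$|Z^-(Q)\setminus Y|\le\delta\quad\text{and}\quad|Y\setminus Z^+(Q)|\le2\delta.$$

If some set is near both $Q$ and $Q'$, then

$$|Z^-(Q')\setminus Z^+(Q)|\le3\delta.\tag{1}$$

**Lemma 3** *Let $t$ be a positive integer with $m>t(\delta+1)$. In time $O(t^2m)$ we can partition $\{0,\dots,m\}^2$ into $O(t^2)$ rectangles, called cells, with the following properties.*

1. *At most $4m/t$ edges are undecided in any cell.*
2. *For any sets $Y_e\subseteq A$, $e\in A$, there are at most $25m$ pairs $(e,Q)$ such that $e$ is undecided in the cell $Q$ and $Y_e$ is near $Q$.*

*Proof* Write $\alpha=\alpha_1$, $\beta=\beta_1$ and $w=\lceil m/t\rceil$. Then $\delta<w\le2m/t$. An edge is *live* at height $y$ if $\beta(e)>y$. A *column* is an interval of $x$-values, and it *holds* the edges whose rank $\alpha(e)$ it contains.

Start with a partition into at most $t$ columns, each holding at most $w$ edges. For $y=0,1,\dots,m$, repeatedly merge two adjacent columns while some such pair holds at most $w$ live edges in total. A *tower* is the product of a column and the interval of heights at which it is present after merging. The towers partition the grid, and there are at most $2t$ of them. Each holds at most $w$ edges that are live at its lowest height. At every height, two adjacent towers hold more than $w$ live edges in total.

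An edge is *outer* for a tower if $\alpha(e)$ lies to the right of its column. Cut each tower horizontally into cells, so that the height range of each cell contains the ranks $\beta(e)$ of exactly $w$ outer edges. The top cell may contain fewer. This gives at most $2t(t+1)$ cells.

An edge that is undecided in a cell is of one of two kinds. Either it is held by the tower and live at its lowest height, or it is outer and $\beta(e)$ lies in the height range of the cell. There are at most $w$ edges of each kind, which proves part 1.

For part 2 we make two observations.

*A set is near at most 4 cells of one tower.* Otherwise it is near cells $Q$ and $Q'$, with $Q'$ higher, that have three cells between them. The $3w$ outer edges of those three cells lie in $Z^-(Q')\setminus Z^+(Q)$. This contradicts (1).

*A set is near at most 9 cells that meet a given height $y$.* Otherwise it is near such cells $Q$ and $Q'$, with $Q'$ to the right, that have eight towers between them at height $y$. These towers hold more than $4w$ edges live at $y$. All these edges lie in $Z^-(Q')$ and are outer for the tower of $Q$. Such an edge lies in $Z^+(Q)$ only if $\beta(e)$ is in the height range of $Q$, which holds for at most $w$ of them. This again contradicts (1).

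By the first observation, the edges of the first kind contribute at most $4\cdot2t\cdot w\le16m$ pairs. An edge $e$ is of the second kind only in cells that meet the height $\beta(e)$. By the second observation, these contribute at most $9m$ pairs. □

### 5.3 Approximation algorithm

**Proposition 6** *For fixed $q$, $\epsilon>0$ and $\eta>0$, Problem 2 can be solved deterministically in time $O(m^{1+\eta})$.*

*Proof* Let $m_0$ be the initial number of edges. Fix an integer $J>2q/\eta$, and set

$$t=\max\{16,\lceil m_0^{1/J}\rceil\},\qquad K=100qJ+4q,\qquad g=1+\lfloor\epsilon\delta/K\rfloor.$$

These values and $\delta$ stay fixed during the recursion. Note that $(\delta+1)/g=O(1)$.

A *term* is a pair $(e,u)$ with $u\ge2$. It costs 1 if $e$ lies in exactly one of $W_1$ and $W_u$, and 0 otherwise. A call $\text{Solve}(A,P,\Phi,B)$ receives a set $P$ of terms on the edges of $A$, a formula $\Phi$ and a budget $B\le\delta$. Within the call, $m=|A|$ and all sets $W_u$ are subsets of $A$. A model is *close* if $d(W_1,W_u)\le\delta$ for every $u$.

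The initial call has all terms and $B=\delta$. We will establish two properties of every call.

- **(S1)** If $\Phi$ has a close model in which $P$ costs at most $B$, the call returns a model.
- **(S2)** In any returned model, $P$ costs at most $B+(50qi+4q)(g-1)$, where $i$ is the height of the call in the recursion tree.

*Base case: $m\le t(\delta+1)$.* Split the range of each variable into $O(t)$ intervals of at most $g$ values. In each of the $O(t^{2q})$ resulting boxes, look for a model of $\Phi$. Return it if $P$ costs at most $B+4q(g-1)$.

Between two points of a box, each $W_u$ changes by at most $2(g-1)$ edges. The cost therefore changes by at most $4q(g-1)$. This gives (S1), and (S2) is immediate.

*Restricting to a cell.* If $m>t(\delta+1)$, apply Lemma 3 and process each cell $Q$ in turn. For a term $(e,u)$, define

$$Y_{e,u}=W_u\big(\alpha_u(e)-1,\ \beta_u(e)-1\big).$$

Whenever $e\notin W_u$, we have $W_u\subseteq Y_{e,u}$. Form $\Phi_Q$ by adding the following clauses to $\Phi$.

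(a) Require $(x_1,y_1)\in Q$.

(b) For each $u\ge2$, require that at most $\delta$ edges $f\notin Z^+(Q)$ have $\alpha_u(f)\le x_u$. This is an upper bound on $x_u$. Add the corresponding bound on $y_u$.

(c) For each $(e,u)\in P$ with $|Z^-(Q)\setminus Y_{e,u}|>\delta$, require $e\in W_u$. This is a single clause.

On $Q$ we have $Z^-(Q)\subseteq W_1\subseteq Z^+(Q)$. Hence every close model satisfying (a) also satisfies (b) and (c).

A term $(e,u)\in P$ *survives* if $e$ is undecided in $Q$ and, in addition, either $(\alpha_1(e),\beta_1(e))\in Q$ or $Y_{e,u}$ is near $Q$. Let $P_Q$ be the set of surviving terms and $A_Q$ the set of their edges. The other terms of $P$ are *retired*. The quantities needed for these decisions are planar dominance counts, so they take total time $O(m\log m)$ per cell.

*Retired terms depend on two variables.* Consider a retired term $(e,u)$ on the models of $\Phi_Q$. If $e$ is not undecided, its membership in $W_1$ is constant, and the term depends only on $x_u$ and $y_u$.

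Otherwise $e$ is undecided and $(\alpha_1(e),\beta_1(e))\notin Q$. Then one of its two atoms for $W_1$ is false throughout $Q$, so its membership in $W_1$ is a single atom. Moreover, $Y_{e,u}$ is not near $Q$, which leaves two cases.

- If $|Z^-(Q)\setminus Y_{e,u}|>\delta$, then $e\in W_u$ by (c).
- If $|Y_{e,u}\setminus Z^+(Q)|>2\delta$, then more than $\delta$ edges outside $Z^+(Q)$ precede $e$ in the order $\alpha_u$ or in the order $\beta_u$. By (b), the corresponding atom of $e$ is false. So its membership in $W_u$ is a single atom.

Thus each membership has one of five forms: true, false, an atom in $x$, an atom in $y$, or their disjunction. Classify the retired terms by $u$ and by the forms of their two memberships. In each class, count separately the terms with $e\in W_1\setminus W_u$ and those with $e\in W_u\setminus W_1$. On models of $\Phi_Q$, this writes the cost of the retired terms as a sum of at most $50q$ counts $F_j$. Each $F_j$ depends on at most two variables and is monotone in each.

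*Recursion.* For every vector $(v_j)$ of nonnegative multiples of $g$ with $\sum_jv_j\le B$, do the following.

1. Use Lemma 1 to add all constraints $F_j\le v_j+g-1$ to $\Phi_Q$. Call the result $\Psi$, and skip the vector if $\Psi$ has no model.
2. Use Lemma 2 to compress $\Psi$ to a formula $\Psi'$ on $A_Q$.
3. Call $\text{Solve}(A_Q,P_Q,\Psi',B-\sum_jv_j)$. If it returns a model, extend this to a model of $\Psi$ and return the extension.

The call fails if no cell and vector succeed.

*Correctness.* We use induction. For (S1), take a close model in which $P$ costs at most $B$. Let $Q$ be its cell, and put $v_j=g\lfloor F_j/g\rfloor$. The model satisfies $\Psi$. Its restriction to $A_Q$ is a close model of $\Psi'$, in which $P_Q$ costs at most $B-\sum_jF_j\le B-\sum_jv_j$. So the recursive call succeeds.

For (S2), the retired terms cost at most $\sum_jv_j+50q(g-1)$ in any model of $\Psi$. Adding the inductive bound for $P_Q$ proves the claim.

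By part 1 of Lemma 3, $|A_Q|\le4m/t\le m/\sqrt t$, so the recursion has height at most $2J$. A model returned by the initial call thus costs at most $\delta+K(g-1)\le(1+\epsilon)\delta$. In that call, every model of cost at most $\delta$ is close. By (S1), the call fails only if there is no such model.

*Running time.* Each point $(\alpha_1(e),\beta_1(e))$ lies in one cell. Applying part 2 of Lemma 3 once for each $u\ge2$ gives

$$\sum_Q|A_Q|\le m+25(q-1)m.$$

There are $O(1)$ vectors $(v_j)$ per cell. So the total number of edges in the calls grows by a constant factor from one level to the next. Since the height is constant, all calls together have $O(m_0)$ edges.

A call with $m\ge1$ edges has $O(m)$ clauses and takes time $\tilde O(t^{2q}m)$, excluding its children. Calls with no edges are charged to their parents. The total time is $\tilde O(t^{2q}m_0)=O(m_0^{1+\eta})$. □

It remains to translate sessions into Problem 2.

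*Proof of Proposition 5* Call the time stamp of every $s$th interaction an *anchor*. There are at most $\ell/s$ anchors. A window of size at least $s$ contains $s$ consecutive interactions, and hence an anchor.

The *left list* of an anchor $\tau$ orders the edges by their last occurrence at or before $\tau$, latest first. Its *right list* orders them by their first occurrence at or after $\tau$, earliest first. Ties are broken arbitrarily, and each list is truncated to at most $s'$ entries. Two sweeps compute all lists in time $\tilde O(\ell+s'\ell/s)$.

Call $x$ *valid* if the truncated left list has a prefix of length $x$ equal to $\pi[a,\tau]$ for some $a\le\tau$. Let $a(x)$ be the largest such $a$. Define valid $y$ and $b(y)$ symmetrically. Extend $a(\cdot)$ and $b(\cdot)$ monotonically to the invalid values.

For every ordered tuple $(\tau_1,\dots,\tau_q)$ of distinct anchors we build an instance of Problem 2. Here index 1 denotes the reference, which need not come first in time. Let $A$ be the union of the $2q$ lists, so that $|A|\le2qs'$. Obtain $\alpha_u$ and $\beta_u$ by extending the two lists of $\tau_u$ arbitrarily to orderings of $A$.

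For valid $x_u$ and $y_u$, the window $[a_u(x_u),b_u(y_u)]$ has projection $W_u$. The formula $\Phi$ requires that

- all variables have valid values;
- $|W_u|\ge\sigma$ and $b_u(y_u)-a_u(x_u)+1\le R$ for every $u$;
- $b_u(y_u)<a_v(x_v)$ whenever $\tau_u<\tau_v$;
- the window of the $i$th earliest anchor lies in $T_i$.

An invalid value $i$ of a variable $z$ is excluded by the clause $z\ge i\Rightarrow z\ge i+1$. All other requirements are covered by Lemma 1, so $\Phi$ has $O(|A|)$ clauses.

Every model gives a feasible tuple whose medoid penalty is at most the cost of the model. Conversely, take a feasible tuple with sizes in $[s,s']$ and $\hat p\le\delta$. Pick an anchor in each session, listing that of the reference first. For a session $[a,b]$ with anchor $\tau_u$, set $x_u=|\pi[a,\tau_u]|$ and $y_u=|\pi[\tau_u,b]|$. This describes a subwindow with the same projection, so we obtain a model of cost at most $\delta$.

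Applying Proposition 6 to each of the at most $(\ell/s)^q$ instances completes the proof. □

## 6 Concluding remarks

We showed that a mode occurring a fixed number of times can be approximated in truly subquadratic time, at any noise level. Small sessions are found by sampling, because few pairs of windows are close. Large sessions are found by a recursion that turns most of the penalty into two-literal clauses. Under the combinatorial clique hypothesis, the limiting exponent $2-1/q$ is optimal among combinatorial algorithms.

We do not claim that the exponent is optimal for a fixed ratio $c$. For $q=2$ and $R=1$, the problem contains the Hamming closest-pair problem, and faster methods for that problem may carry over. For $q\ge3$, our ratio for the centroid penalty stays above $2-2/q$, and we do not know whether this is necessary in subquadratic time. Finally, the constants in Sect. 5 are large, and we have not implemented the algorithm.

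## Appendix: Proof of Proposition 2

Identify the vertices of $G$ with $\mathbb Z_N$. Let $M=N^{q-1}$, and fix a bijection $\nu:\mathbb Z_N^{q-1}\to\{1,\dots,M\}$.

The network uses the following distinct edges, which we may take to form a star:

- single edges $f_1,\dots,f_M$;
- groups $F_1,\dots,F_M$, each of $\lceil\log_2(N+1)\rceil$ edges;
- two groups $X$ and $Y$ of $\lambda$ edges each, where $\lambda=M+\sum_i|F_i|+1$.

For each $i$, choose $N$ distinct nonempty subsets $F_i(w)\subseteq F_i$, indexed by $w\in\mathbb Z_N$. For $z\in\mathbb Z_N^{q-1}$ and $v\in\mathbb Z_N^q$, define

$$U(z)=X\cup\{f_1,\dots,f_{\nu(z)}\},\qquad V(v)=Y\cup F_1\cup\dots\cup F_{i-1}\cup F_i(v_1),$$

where $i=\nu(v_2-v_1,\dots,v_q-v_1)$.

The sets $U(z)$ are distinct and form a chain. The set $V(v)$ determines $i$ and $v_1$, and hence $v$. Tuples $v$ that agree in one given coordinate have distinct indices $i$, so their sets $V(v)$ also form a chain.

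For every $u\in\{1,\dots,q\}$ and every vertex $w$, we create a *block* $(u,w)$ from two chains.

- The left chain consists of the sets $U(z)$ for which $w$ and the entries of $z$ form a $q$-clique.
- The right chain consists of the sets $V(v)$ for which the entries of $v$ form a $q$-clique and $v_u=w$.

We omit the block if either chain is empty. Otherwise it has one time stamp for each member of each chain. Going left from the middle of the block, the stamps carry the smallest member of the left chain and then the successive differences. The right chain is laid out to the right in the same way.

Concatenate the blocks, separating them by time stamps that each carry a new edge used nowhere else. Set $\sigma=2\lambda$, and impose no restriction on lengths or ranges. There are at most $qN$ blocks, each with $O(M\log N)$ interactions. This gives the stated size and construction time.

Suppose that the entries of $v$ and $z$ form a $(2q-1)$-clique. Then each block $(u,v_u)$ has a window with projection $U(z)\cup V(v)$. These $q$ windows form a feasible tuple of penalty zero.

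Conversely, take a feasible tuple of penalty zero. Its sessions are disjoint and have equal projections, so none contains a separator. Each has size at least $2\lambda$, so it meets both $X$ and $Y$ and crosses the middle of its block. The sessions therefore lie in $q$ different blocks, and their common projection is $U(z)\cup V(v)$ for a unique pair $z,v$.

Only the blocks $(u,v_u)$, for $u=1,\dots,q$, can have $V(v)$ in their right chain, so all of them are used. By their right chains, the entries of $v$ form a $q$-clique. By their left chains, each $v_u$ forms a $q$-clique with the entries of $z$. Hence the entries of $v$ and $z$ form a $(2q-1)$-clique. □
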